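# A Short Proof of Linear Convergence for the Quantized Distributed Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note gives a short proof of the theorem of Chen, Liang, Li, and Cheng that their continuous-time quantized primal-dual algorithm converges linearly to an exact optimal solution. The rate and the assumptions are theirs: a connected undirected graph, smooth convex local costs with nonempty bounded sets of minimizers, and a metrically subregular gradient map. The proof uses one quadratic Lyapunov function whose dissipation absorbs the sampling error, so no induction coupling stability with quantizer saturation is needed. We require an upper bound on the sampling period and a lower bound on the number of quantization levels. These replace the original design formulas, whose initial quantization step we show is never a real number.

**Index Terms**—Cocoercivity, distributed convex optimization, metric subregularity, primal-dual algorithm, quantized communication.

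## I. INTRODUCTION

In network optimization, agents minimize a sum of private costs by exchanging messages with their neighbors. When a message has finitely many bits, exact convergence calls for a quantizer whose step shrinks with time. The step must also shrink slowly enough that the state stays within the quantizer's range.

Such quantizers were developed for consensus in [3], [4], and for linearly convergent discrete-time optimization in [5], [6]. Continuous-time algorithms with sampled or compressed communication were treated in [7], [8], with exponential rates under strong convexity. For the unquantized primal-dual flow, Liang, Wang, and Yin [2] replaced strong convexity by metric subregularity.

Chen, Liang, Li, and Cheng [1] extended the last result to a quantized distributed primal-dual (QDPD) algorithm. Theirs is the only proof of this extension known to us. It uses a nonquadratic Lyapunov function, a matrix-exponential estimate of the communication error, and two envelope functions. The bounds on the state and on the error depend on each other, and they are closed by an induction on three inequalities.

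This note removes that circular dependence. Its contributions are as follows.

1) We show that the gradient map is cocoercive, relative to its zeros, in a fixed non-Euclidean inner product. The resulting dissipation absorbs the sampling error at every instant. Convergence and nonsaturation then follow from one linear differential inequality.

2) We obtain [1, Theorem 1] with the same assumptions, algorithm, and rate, for a sufficiently short sampling period and sufficiently many levels. Both thresholds are given by formulas. They differ from those of [1], which cannot be evaluated as printed (Remark 1).

3) The proof needs subregularity only near the solution set, as the assumption states, and it gives convergence to a single solution even when there are many.

Several ingredients have precedents. Our Lyapunov matrix has the form used by Qu and Li [9] for strongly convex costs; see also [10]. Nondiagonal metrics are combined with metric subregularity for discrete-time primal-dual methods in [11]. Dominating a sampling error by a fraction of the dissipation is a standard device in sampled-data and event-triggered control [12]. The constant in the rate is that of [1]. We use no result of these papers in the proof.

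Section II states the problem. Section III describes the algorithm and proves the theorem. Section IV works out an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_P^2=z^TPz$, and $d(z,S)$ is the Euclidean distance from $z$ to $S$. We write $[a;b]$ for a stacked vector and $A^\dagger$ for the pseudoinverse.

## II. PROBLEM FORMULATION

A network of $N\ge2$ agents seeks to solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$

**Assumption 1:** Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $m_{f_i}$-Lipschitz with $m_{f_i}>0$.

The communication graph is undirected, unweighted, and connected, and agent $i$ has neighbor set $\mathcal N_i$. The Laplacian $L_{\mathcal G}$ has eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. Put $\mathcal L=L_{\mathcal G}\otimes I_n$. Fix any $m\ge\max_i m_{f_i}$ and set

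$$p=m+6\sigma_N .$$

The choice made in [1] is $m=m_f:=\sum_i m_{f_i}$.

For $\mathbf x=[x_1;\dots;x_N]$, let $\mathbf f(\mathbf x)=\sum_i f_i(x_i)$. With $z=[\mathbf x;\boldsymbol\lambda]\in\mathbb R^{2Nn}$, the primal-dual gradient map is

$$F(z)=\begin{bmatrix}\nabla\mathbf f(\mathbf x)\\0\end{bmatrix}+Bz,\qquad B=\begin{bmatrix}\mathcal L&0\\0&\mathcal L\end{bmatrix}J,\qquad J=\begin{bmatrix}I&I\\-I&0\end{bmatrix}.\tag{2}$$

Since $\|J\|\le\sqrt3<7/4$, we have $\|B\|\le2\sigma_N\le p/3$. Let $Z^*=\{z:F(z)=0\}$.

**Assumption 2:** There are $\kappa>0$ and an open set $C\supset Z^*$ such that

$$d(z,Z^*)\le\kappa\|F(z)\|\qquad\text{for all }z\in C.\tag{3}$$

**Assumption 3:** Each $f_i$ has a nonempty set of minimizers, contained in a ball of radius $r_i$ about the origin.

The next lemma collects routine consequences, proved in Appendix A.

**Lemma 1:** Under Assumptions 1–3, the solution set $X^*$ of (1) is nonempty and compact. Every point of $Z^*$ has $\mathbf x=1_N\otimes x^*$ for some $x^*\in X^*$. If $\sqrt N\|x^*\|\le M_1$ for some $x^*\in X^*$, then there is $z^\circ\in Z^*$ with

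$$\|z^\circ\|\le M_1+M_2,\qquad M_2=\sigma_2^{-1}\max_i m_{f_i}\big(M_1+\sqrt N r_i\big).$$

Moreover, $\kappa p\ge1$.

We also use the textbook cocoercivity inequality [13, Theorem 2.1.5]: if $\phi$ is convex and $\nabla\phi$ is $\ell$-Lipschitz, then

$$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le\ell\,(a-b)^T\big(\nabla\phi(a)-\nabla\phi(b)\big).\tag{4}$$

## III. MAIN RESULT

Section III-A recalls the algorithm of [1] and specifies its parameters. Section III-B proves convergence, and Section III-C derives the consequence for bandwidth.

### A. QDPD Algorithm Design

*1) Quantized Communication Step:* At time $kT$, each scalar coordinate of $z(kT)$ is rounded to a nearest one of the $L+1$ points

$$c+(j-L/2)\,l(k),\qquad j=0,\dots,L.$$

Here $c$ is the previous rounded value of that coordinate, with $c=0$ when $k=0$. Only the index $j$ is transmitted. The rounded vector $q(kT)$ is held, so that $q(t)=q(kT)$ on $[kT,(k+1)T)$. A sample within $Ll(k)/2$ of $c$ is *in range*, and its rounding error is at most $l(k)/2$.

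*2) State Update Step:* With a gain $\alpha>0$, agent $i$ follows

$$\dot x_i=-\alpha\Big[\nabla f_i(x_i)+\sum_{j\in\mathcal N_i}\big(q_i^x-q_j^x+q_i^\lambda-q_j^\lambda\big)\Big],\qquad \dot\lambda_i=\alpha\sum_{j\in\mathcal N_i}\big(q_i^x-q_j^x\big).$$

In terms of the error $e=z-q$, this reads

$$\dot z=\alpha\big(-F(z)+Be\big).\tag{5}$$

By Assumption 1, the solution exists, is unique, and is $C^1$ on each sampling interval.

Fix $z^\circ\in Z^*$ and bounds $M_3\ge\|z(0)\|$ and $M\ge\|z(0)-z^\circ\|$. By Lemma 1, one can take $M=M_1+M_2+M_3$. The parameters are chosen as follows.

i) For any $\beta\in(0,1)$ and any $l(0)>0$, the quantization step is

$$l(k)=l(0)e^{-\alpha\eta kT/2},\qquad \eta=\frac{\beta}{\kappa^2p}.\tag{6}$$

ii) The sampling period satisfies

$$0<\alpha T\le\frac1{8p}.\tag{7}$$

iii) The integer $L$ satisfies

$$L\ge\max\left\{\frac{2M_3}{l(0)},\ \frac54+\frac{3\alpha Tp\,\Gamma R}{l(0)}\right\},\tag{8}$$

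where

$$R^2=M^2+\frac{8Nn\,\kappa^2p^2\,l(0)^2}{\beta(1-\beta)},\qquad \Gamma=\exp\frac{R^2}{2\kappa^2\nu^2}.$$

Here $\nu$ is the minimum of $\|F\|$ on $\{z:\|z-z^\circ\|\le\sqrt3R\}\setminus C$. This set is compact and contains no zero of $F$, so $\nu>0$. If it is empty, we put $\nu=\infty$ and $\Gamma=1$.

**Remark 1:** The decay law (6) is that of [1], but (7) and (8) are not. In [1], $l(0)$ is a positive multiple of the square root of

$$3-\kappa^2(3\eta+4)(m_f+6\sigma_N)\tag{9}$$

(see Eq. (10) of the preprint version). Appendix B shows that Assumptions 1–3 force $\kappa^2m_f\ge1$. Thus (9) is always negative, and the printed design has to be replaced.

Our conditions accommodate any positive replacement for $l(0)$. They also admit every $L\ge\max\{2,2M_3/l(0)\}$, and hence every $L$ allowed by the level condition of [1], as soon as $\alpha T\le l(0)/(4p\Gamma R)$. This bound implies (7), because $R\ge8l(0)$.

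The factor $\Gamma$ accounts for the local nature of Assumption 2. The argument of [1] applies (3) without regard to $C$. If (3) holds everywhere, then $\Gamma=1$.

### B. Convergence Analysis

**Theorem 1:** Let Assumptions 1–3 hold, and let the parameters satisfy (6)–(8). Then every sample is in range, and there is $z^\infty\in Z^*$ such that

$$\|z(t)-z^\infty\|\le\frac{3p\Gamma R}{\eta}\,\gamma^{-t}\quad(t\ge0),\qquad \gamma=e^{\alpha\eta/2}>1.\tag{10}$$

In particular, all $x_i(t)$ converge to one optimal solution of (1) at the rate $O(\gamma^{-t})$.

*Proof:* By rescaling time, assume $\alpha=1$. Write $\sigma=\sigma_N$ and $\mu=1/(\kappa^2p)$, so that $\eta=\beta\mu$. Since $\kappa p\ge1$, we have $\eta T\le pT\le1/8$, and hence $e^{\eta T/2}\le5/4$.

We analyze an auxiliary run in which any sample that is out of range is transmitted exactly. In this run,

$$\|e(kT)\|_\infty\le l(k)/2,\qquad \delta_k:=\|e(kT)\|\le\sqrt{Nn/2}\;l(k)\qquad\text{for all }k.\tag{11}$$

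Step 4 shows that no sample is out of range, so the auxiliary run is the actual one.

*Step 1: A quadratic Lyapunov function.* Let

$$P=\begin{bmatrix}(m+4\sigma)I&2\mathcal L\\2\mathcal L&(m+4\sigma)I\end{bmatrix}.$$

Its eigenvalues $m+4\sigma\pm2\sigma_i$ lie in $[p/3,p]$. For any $z$ and any $z^*\in Z^*$, put $\tilde z=z-z^*=[\tilde{\mathbf x};\tilde{\boldsymbol\lambda}]$ and

$$v=\mathcal L\tilde{\mathbf x},\qquad w=\mathcal L\tilde{\boldsymbol\lambda},\qquad g=\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf x^*)+v .$$

Then $F(z)=[g+w;-v]$. Inequality (4), applied to $\mathbf f(\mathbf x)+\frac12\mathbf x^T\mathcal L\mathbf x$, gives $(m+\sigma)\tilde{\mathbf x}^Tg\ge\|g\|^2$. Convexity of $\mathbf f$ gives $\sigma\tilde{\mathbf x}^Tg\ge\sigma\tilde{\mathbf x}^T\mathcal L\tilde{\mathbf x}\ge\|v\|^2$. Since $\tilde{\mathbf x}^Tw=\tilde{\boldsymbol\lambda}^Tv$,

$$\begin{aligned}\Delta:=\tilde z^TPF(z)&=(m+4\sigma)\tilde{\mathbf x}^Tg+2w^T(g+w)-2\|v\|^2\\&\ge\|g\|^2+\|v\|^2+2w^T(g+w)\\&=\|F(z)\|^2+\|w\|^2 .\end{aligned}\tag{12}$$

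In particular, $\|[v;w]\|\le\sqrt\Delta$. Because $P$ commutes with $\operatorname{diag}(\mathcal L,\mathcal L)$,

$$\tilde z^TPBe=[v;w]^TPJe\le\tfrac74\,p\,\|e\|\sqrt\Delta .\tag{13}$$

*Step 2: The sampling error is absorbed.* Let $s_k$ be the supremum of $\|\dot z\|$ on the interval $[kT,(k+1)T)$. For $t,t'$ in this interval, $\|e(t)\|\le\delta_k+Ts_k$. Since $q$ is constant there,

$$\dot z(t')=-F(z(t))+Be(t)+\big[\nabla\mathbf f(\mathbf x(t))-\nabla\mathbf f(\mathbf x(t'));\,0\big].$$

Taking the supremum over $t'$ gives $s_k\le\|F(z(t))\|+2\sigma(\delta_k+Ts_k)+mTs_k$. As $(m+2\sigma)T\le pT\le1/8$, we obtain

$$s_k\le\tfrac87\Big(\|F(z(t))\|+\tfrac p3\,\delta_k\Big).\tag{14}$$

It follows that

$$\tfrac74\,p\|e(t)\|\le\tfrac74\big(p\delta_k+\tfrac18s_k\big)\le\tfrac14\|F(z(t))\|+2p\delta_k\le\tfrac14\sqrt\Delta+2p\delta_k .$$

Combining this with (5) and (13),

$$\frac{d}{dt}\|\tilde z\|_P^2=-2\Delta+2\tilde z^TPBe\le-\tfrac32\Delta+4p\delta_k\sqrt\Delta\le-\Delta+8p^2\delta_k^2 .$$

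Put $E=8Nn\,p^2l(0)^2$. By (11), (12), and $e^{\eta T}\le2$, for every $z^*\in Z^*$ and at all times other than sampling instants,

$$\frac{d}{dt}\|z-z^*\|_P^2\le-\|F(z)\|^2+Ee^{-\eta t}.\tag{15}$$

*Step 3: Exponential decay.* We apply (15) twice, noting that the definition of $R$ is equivalent to

$$pR^2=pM^2+\frac E\eta+\frac E{\mu-\eta}.$$

First take $z^*=z^\circ$ and integrate:

$$\|z(t)-z^\circ\|_P^2+\int_0^t\|F(z(s))\|^2\,ds\le pR^2 .$$

Hence $\|z(t)-z^\circ\|\le\sqrt3R$ for all $t$. The total time $\tau$ spent outside $C$ is therefore at most $pR^2/\nu^2$, which gives $e^{\mu\tau}\le\Gamma^2$.

Next let $V(t)=\min_{z^*\in Z^*}\|z(t)-z^*\|_P^2$. This function is locally Lipschitz. If $z^*$ attains the minimum at time $t$, then $\|z(\cdot)-z^*\|_P^2-V(\cdot)$ is nonnegative and vanishes at $t$. Thus (15) also bounds $\dot V(t)$ for almost every $t$. When $z(t)\in C$, (3) gives $\mu V\le\|F(z)\|^2$. Consequently,

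$$\dot V\le-\mu\,\mathbf 1_{\{z(t)\in C\}}V+Ee^{-\eta t}\qquad\text{a.e.}$$

Solving this linear inequality yields

$$V(t)\le e^{\mu\tau}\Big(V(0)e^{-\mu t}+E\int_0^te^{-\mu(t-s)-\eta s}\,ds\Big)\le p\,\Gamma^2R^2e^{-\eta t}.$$

At a minimizing $z^*$, (12) and the Cauchy–Schwarz inequality give $\|F\|^2\le\Delta\le\sqrt{pV}\,\|F\|$. Therefore

$$\|F(z(t))\|\le p\,\Gamma R\,e^{-\eta t/2}.\tag{16}$$

*Step 4: Nonsaturation and convergence.* Since $\kappa p\ge1$, we have $R^2\ge32Nn\,l(0)^2$, so (11) gives $\delta_k\le\frac18Re^{-\eta kT/2}$. Inserting this and (16) into (14) at $t=kT$,

$$s_k\le\tfrac65\,p\,\Gamma R\,e^{-\eta kT/2}.\tag{17}$$

The first sample is in range because $\|z(0)\|\le M_3\le Ll(0)/2$. The later ones are in range because, by (8) and $l(k)\le\frac54l(k+1)$,

$$\|z((k+1)T)-q(kT)\|_\infty\le\frac{l(k)}2+Ts_k\le\frac{l(k+1)}2\Big(\frac54+\frac{3Tp\,\Gamma R}{l(0)}\Big)\le\frac{L\,l(k+1)}2 .$$

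Finally, (17) gives $\|\dot z(t)\|\le\frac32p\Gamma Re^{-\eta t/2}$. Integrating over $[t,\infty)$ shows that $z(t)$ has a limit $z^\infty$ satisfying (10). By (16), $F(z^\infty)=0$, and Lemma 1 identifies its primal part as $1_N\otimes x^*$ with $x^*\in X^*$. ∎

**Remark 2:** The simplification comes from the extra term $\|w\|^2$ in (12). It lets (13) control the communication error by the dissipation itself, rather than by the distance to $Z^*$. For this reason (7) does not involve $\kappa$, and the input in (15) is the prescribed quantization step alone.

### C. Bandwidth Analysis

Let $\mathcal B=\lceil\log_2(L+1)\rceil/T$ be the number of bits sent per coordinate per unit time.

**Theorem 2:** Under Assumptions 1–3, fix $\beta$, $l(0)$, and values of $h=\alpha T$ and $L$ satisfying (7) and (8). For every $\mathcal B>0$, the gain and sampling period can be chosen so that the algorithm uses bandwidth $\mathcal B$ and satisfies (10), with

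$$\mathcal B=C_0\ln\gamma,\qquad C_0=\frac{2\lceil\log_2(L+1)\rceil}{\eta h}.$$

*Proof:* Conditions (7) and (8) involve $\alpha$ and $T$ only through $h$. Take $T=\lceil\log_2(L+1)\rceil/\mathcal B$ and $\alpha=h/T$ in Theorem 1. ∎

## IV. EXAMPLE

We evaluate the design on a problem that is not strongly convex and has a continuum of solutions. Take two connected agents, $n=1$, and

$$f_1(x)=f_2(x)=\tfrac12\max\{|x|-1,0\}^2 .$$

Assumptions 1 and 3 hold, with $m=1$, $\sigma_N=2$, and $p=13$.

To verify Assumption 2, let $\varphi=f_1'$, and write $x_{1,2}=a\pm b$ and $\lambda_1-\lambda_2=2c$. Put

$$A=\tfrac12\big(\varphi(x_1)+\varphi(x_2)\big),\qquad Y=\tfrac12\big(\varphi(x_1)-\varphi(x_2)\big)+2b+2c .$$

Then $\|F\|^2=2(A^2+Y^2+4b^2)$ and $d(z,Z^*)^2=2(\varphi(a)^2+b^2+c^2)$. As $\varphi$ is 1-Lipschitz, $|\varphi(a)|\le|A|+|b|$ and $2|c|\le|Y|+3|b|$. Hence (3) holds everywhere with $\kappa^2=2$, and $\Gamma=1$.

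Suppose $\|z(0)\|\le10$, and choose $z^\circ=0$, $M=M_3=10$, $\beta=1/2$, and $l(0)=1$. Then $\eta=1/52$ and $R<148$. Conditions (7) and (8) hold with $\alpha T=1/104$ and $L=63$. Six bits per coordinate per sample therefore give convergence at the rate $O(e^{-\alpha t/104})$.

## V. CONCLUSION

Under Assumptions 1–3 and the design (6)–(8), linear convergence of the QDPD algorithm follows from the algebraic inequality (12) and a bound on the speed within one sampling interval. The rate is the one stated in [1]. We have not tried to optimize the numerical constants.

## APPENDIX

### A. Proof of Lemma 1

A finite convex function with a nonempty bounded set of minimizers has bounded sublevel sets [14, Corollary 8.7.1]. Each $f_i$ is also bounded below. Hence $f$ has bounded sublevel sets, and $X^*$ is nonempty and compact.

If $F(z)=0$, then $\mathcal L\mathbf x=0$, so $\mathbf x=1_N\otimes y$ for some $y$. Summing the $N$ primal equations gives $\nabla f(y)=0$, so $y\in X^*$.

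For $y\in\mathbb R^n$, define $\zeta(y)=[1_N\otimes y;\,-\mathcal L^\dagger\nabla\mathbf f(1_N\otimes y)]$. Since $I-\mathcal L\mathcal L^\dagger$ averages over the agents,

$$F(\zeta(y))=\big[1_N\otimes\nabla f(y)/N;\;0\big].\tag{18}$$

Thus $z^\circ=\zeta(x^*)\in Z^*$. Its norm bound follows from $\|\mathcal L^\dagger\|=1/\sigma_2$ and $\|\nabla f_i(x^*)\|\le m_{f_i}(\|x^*\|+r_i)$.

Finally, $F$ is $p$-Lipschitz, so $\|F(z)\|\le p\,d(z,Z^*)$. The set $Z^*$ lies in a proper subspace, so the open set $C$ contains a point outside $Z^*$. At that point, (3) gives $\kappa p\ge1$. ∎

### B. Proof That (9) Is Negative

This appendix is needed only for Remark 1.

By (12), any two points of $Z^*$ have dual parts that differ by an element of $\ker\mathcal L$. Let $\xi$ be a unit eigenvector of $\mathcal L$ for $\sigma_2$. The point $z=z^\circ+[0;\varepsilon\xi]$ then has $d(z,Z^*)=\varepsilon$ and $\|F(z)\|=\sigma_2\varepsilon$, and it lies in $C$ for small $\varepsilon>0$. Hence $\kappa\ge1/\sigma_2\ge1/N$, where we used $(N-1)\sigma_2\le\operatorname{tr}L_{\mathcal G}\le N(N-1)$.

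Next fix a unit vector $u\in\mathbb R^n$, and let $y$ maximize $u^Ty$ over $X^*$. For small $\varepsilon>0$, the point $z=\zeta(y+\varepsilon u)$ lies in $C$. It satisfies $d(z,Z^*)\ge\sqrt N\varepsilon$, and (18) gives $\|F(z)\|\le m_f\varepsilon/\sqrt N$. Hence $\kappa\ge N/m_f$.

Multiplying the two bounds gives $\kappa^2m_f\ge1$, so (9) is less than $-1$. ∎
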